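# Loss aversion and the chance ranking of identical policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often independent samples from two identical policies are ranked by loss aversion-sensitive dominance. With $m$ continuously distributed observations per policy, the answer for first-order dominance is $1/(m+1)$ in each direction. Under loss aversion the answer has a different form. When gains and losses are symmetric about zero, the problem is one of counting Gessel's lattice walks that end on an interior line. I solve it exactly for every $m$, and show that the probability is asymptotic to $\Gamma(1/3)^2/(4\pi m^{2/3})$. For any continuous distribution with both gains and losses whose ratio of extreme gains to extreme losses has a limit, the probability is $m^{-\gamma+o(1)}$. The exponent is an explicit function of that limit and of the coefficient of loss aversion, and it takes every value in $[1/2,1]$. Finally, if one policy weakly dominates another, continuous samples of size $m$ show the opposite ranking with probability at most $2.08/\sqrt m$. This rate cannot be improved.

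> *The chance of gain is by every man more or less over-valued, and the chance of loss is by most men under-valued.*
>
> Adam Smith, The Wealth of Nations

## 1 Introduction

Dominance criteria leave many pairs of policies unranked. Narrowing the class of preferences ranks more pairs, but it also makes it easier for sampling noise to produce a ranking where no difference exists. An analyst who sees one sample dominate another therefore needs to know how often this happens by chance.

For first-order stochastic dominance (FOSD) the answer is classical. If two independent samples of size $m$ come from one continuous distribution, the first dominates the second with probability $1/(m+1)$, whatever that distribution is (Chung and Feller, 1949; Gnedenko and Korolyuk, 1951). This fact underlies Galton's rank-order test (Hodges, 1955). Fried (2019) studies the analogous question for random points of a probability simplex.

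Firpo, Galvao, Kobus, Parker and Rosa-Dias (2020), henceforth FGKPR, introduce loss aversion-sensitive dominance (LASD). It ranks distributions of policy-induced gains and losses by the unanimous verdict of all non-decreasing, loss-averse value functions. They characterize LASD by two inequalities between distribution functions, show that it ranks pairs that FOSD does not, and develop bootstrap tests. Related conditions for prospect theory appear in Baucells and Heukamp (2006). This paper asks what replaces $1/(m+1)$ under LASD. Equivalently, how often are the FGKPR test statistics exactly zero when the policies are identical? I make three contributions.

The first is an exact answer for symmetric distributions and equal sample sizes. Read from the largest magnitude to the smallest, the pooled sample traces a simple walk in the plane, and the two FGKPR inequalities confine it to a wedge of 135 degrees. Such walks are known as Gessel's walks. Kauers, Koutschan and Zeilberger (2009) proved Gessel's conjectured formula for those that return to the origin. Bostan and Kauers (2010) showed that the generating function by length and endpoint is algebraic; see also Bousquet-Mélou (2016a,b) and Budd (2020). The two-sample problem requires a sum over all endpoints on a line through the interior of the wedge, and such sums do not in general preserve algebraicity. I obtain this one in closed form. To my knowledge, neither the formula nor the link with dominance has been noted before.

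The second contribution is the rate of decay without symmetry. Unlike the FOSD rate, it depends on the distribution, and it does so through the balance between the most extreme gains and losses. For normally distributed changes the exponent is $1$, $2/3$ or $1/2$ according as the mean is positive, zero or negative. Exponents of this kind are known for Brownian motion in cones (Spitzer, 1958; Bañuelos and Smits, 1997) and for walks with independent, identically distributed steps (Denisov and Wachtel, 2015). Here the mixture of gains and losses may change arbitrarily with magnitude, so those results do not apply directly.

The third contribution is a finite-sample bound over the whole FGKPR null hypothesis, for equal sample sizes. If one policy weakly dominates the other, the samples show the reverse ranking with probability at most $2.08/\sqrt m$. The corresponding bound for FOSD follows from a monotone coupling of the two populations, which LASD does not provide. An example shows that the order $m^{-1/2}$ is attained.

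Section 2 defines sample dominance and represents it by a walk. Section 3 gives the exact formula and the general exponent, and Section 4 the finite-sample bound. Section 5 reports some numbers and Section 6 closes. Proofs are in the Appendix.

## 2 Loss aversion-sensitive dominance in samples

Let $F_A$ and $F_B$ be the distribution functions of gains and losses under policies $A$ and $B$, and put $D=F_B-F_A$.

**Definition 2.1.** For $\lambda>0$, write $F_A\succeq_\lambda F_B$ if
$$D(-x)\ge 0\quad\text{and}\quad \lambda D(-x)+D(x)\ge 0\qquad\text{for all }x\ge0. \tag{1}$$
Write $\succeq_{LASD}$ for $\succeq_1$.

For $\lambda=1$ and bounded supports, (1) is the characterization of LASD in Theorem 3.1 of FGKPR. The parameter $\lambda$ is a lower bound on the coefficient of loss aversion. Indeed, for bounded supports and a smooth value function $v$,
$$\int v\,dF_A-\int v\,dF_B=\int_0^\infty\Big\{[v'(-x)-\lambda v'(x)]D(-x)+v'(x)[\lambda D(-x)+D(x)]\Big\}dx,$$
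so (1) expresses unanimity among value functions with $v'(-x)\ge\lambda v'(x)\ge0$ for $x>0$. Bounded supports are not needed below.

I use the sampling assumptions of FGKPR. The first is maintained throughout, and the second is needed only for Theorem 3.2.

**A1.** The samples $\{X_{Ai}\}_{i=1}^{n_A}$ and $\{X_{Bi}\}_{i=1}^{n_B}$ are independent of each other, and each is iid from a continuous distribution, $F_A$ or $F_B$ respectively.

**A2.** As $n=n_A+n_B\to\infty$, the ratio $n_A/n$ converges to a limit in $(0,1)$.

Let $\mathbb F_A,\mathbb F_B$ be the empirical distribution functions and $\mathbb D=\mathbb F_B-\mathbb F_A$. *Sample dominance* is the event $\mathbb F_A\succeq_\lambda\mathbb F_B$. It occurs exactly when
$$V_n=\sqrt n\,\sup_{x\ge0}\max\{-\mathbb D(-x),\,-\lambda\mathbb D(-x)-\mathbb D(x)\}$$
is zero. For $\lambda=1$, $V_n$ is the Kolmogorov–Smirnov statistic of FGKPR.

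When $n_A=n_B=m$, sort the pooled observations by decreasing absolute value. Start at $(a_0,b_0)=(0,0)$ and let each observation contribute one step:

| Observation | loss under $B$ | loss under $A$ | gain under $A$ | gain under $B$ |
|---|---|---|---|---|
| Step | $(1,0)$ | $(-1,0)$ | $(0,1)$ | $(0,-1)$ |

**Proposition 2.2.** *Let $n_A=n_B=m$. Almost surely $a_{2m}=b_{2m}$, and $\mathbb F_A\succeq_{LASD}\mathbb F_B$ if and only if*
$$a_j\ge0\quad\text{and}\quad a_j+b_j\ge0\qquad\text{for }0\le j\le 2m. \tag{2}$$
*If $F_A=F_B$ is symmetric about zero, the $4^m\binom{2m}{m}$ walks with $a_{2m}=b_{2m}$ are equally likely.*

In the coordinates $(a+b,a)$, a walk satisfying (2) stays in the positive quadrant and has steps $\pm(1,0)$ and $\pm(1,1)$. This is Gessel's model. The endpoint condition selects the points $(2i,i)$, $i\ge0$.

## 3 The probability of a chance ranking

In this section the policies are identical: $F_A=F_B=F$.

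### 3.1 The case of symmetric distributions

Define the Gauss hypergeometric functions
$$H_1(z)={}_2F_1\big(-\tfrac12,-\tfrac16;\tfrac23;z\big),\qquad H_2(z)={}_2F_1\big(-\tfrac12,\tfrac16;\tfrac13;z\big).$$

**Theorem 3.1.** *Suppose that $F$ is continuous and symmetric about zero, and that $n_A=n_B=m$. Let $p_m=P\{\mathbb F_A\succeq_{LASD}\mathbb F_B\}$.*

1. *For every $m\ge1$, $p_m=N_m\big/\big(4^m\binom{2m}{m}\big)$, where*
$$\sum_{m\ge0}N_m\Big(\frac z{16}\Big)^m=\frac2z\left[\frac{5H_1(z)-2H_2(z)}{3}+\frac{H_1(z)-2H_2(z)}{\sqrt{1-z}}\right]. \tag{3}$$
*This function is algebraic, and $N_0,N_1,\ldots=1,4,34,360,4238,53114,\ldots$*

2. *As $m\to\infty$,*
$$p_m=\frac{\Gamma(1/3)^2}{4\pi}\,m^{-2/3}+O(m^{-7/6}).$$

The constant is approximately $0.5711$. Since FOSD implies LASD, the theorem also measures how many more pairs loss aversion ranks. Among the pairs of samples ranked by LASD, the share also ranked by FOSD tends to zero like $1.75\,m^{-1/3}$.

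### 3.2 The case of general distributions

For $x\ge0$, let $\ell(x)=F(-x)$ and $g(x)=1-F(x)$ be the probabilities of a loss and of a gain larger than $x$. Let $x^*=\sup\{x:\ell(x)+g(x)>0\}$, which may be infinite. The *tail ratio* of $F$ is
$$r=\lim_{x\uparrow x^*}\frac{g(x)}{\ell(x)}\in[0,\infty]$$
when this limit exists, with a positive number divided by zero read as $\infty$. Put
$$\gamma(r,\lambda)=\frac{\pi}{2\pi-2\arctan(\sqrt r/\lambda)}.$$

**Theorem 3.2.** *Suppose that $F$ is continuous, that $0<F(0)<1$, and that $F$ has tail ratio $r$. Assume A2, fix $\lambda>0$, and let $\gamma=\gamma(r,\lambda)$.*

1. *As $n\to\infty$, $P\{\mathbb F_A\succeq_\lambda\mathbb F_B\}=n^{-\gamma+o(1)}$.*
2. *The weak limit $V$ of $V_n$ satisfies $P\{V\le\epsilon\}=\epsilon^{2\gamma+o(1)}$ as $\epsilon\downarrow0$.*

The exponent increases from $1/2$ at $r=0$ to $1$ at $r=\infty$. When the most extreme changes are gains, loss aversion leaves the FOSD exponent unchanged. When they are losses, it halves the exponent. In between, stronger loss aversion makes chance rankings decay more slowly.

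**Example 3.3.** Let $\lambda=1$. If $F$ is normal with mean $\mu$, or uniform on $[\mu-1,\mu+1]$ with $|\mu|<1$, then $\gamma$ equals $1/2$, $2/3$ or $1$ for $\mu<0$, $\mu=0$ or $\mu>0$. If $F$ is logistic with location $\mu$ and unit scale, then $r=e^{2\mu}$, and $\gamma$ moves continuously through $(1/2,1)$.

**Example 3.4.** If $F$ is symmetric and $\lambda=2.25$, the estimate of Tversky and Kahneman (1992), then $\gamma\approx0.577$.

## 4 Inference from sample dominance

The distribution $F$ is unknown in practice, and the two policies need not be identical. The next result covers every continuous pair for which $B$ weakly dominates $A$, with no condition on the tails.

**Theorem 4.1.** *Let $n_A=n_B=m$.*

1. *If $F_A$ and $F_B$ are continuous and $F_B\succeq_{LASD}F_A$, then for every $m\ge1$,*
$$P\{\mathbb F_A\succeq_{LASD}\mathbb F_B\}\le\sqrt{\frac{27}{2\pi m}}<\frac{2.08}{\sqrt m}.$$

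2. *Suppose that $F_A=F_B$ spreads mass $\alpha\in(0,1)$ uniformly on $[-2,-1]$ and mass $1-\alpha$ uniformly on $[0,1]$. Then, as $m\to\infty$,*
$$P\{\mathbb F_A\succeq_{LASD}\mathbb F_B\}\sim\frac{8\sqrt{\alpha(1-\alpha)}}{1+8\alpha}\cdot\frac1{\sqrt{\pi m}}.$$
*The right side is largest at $\alpha=1/10$, where it equals $4/(3\sqrt{\pi m})$.*

Consider the rule that rejects $F_B\succeq_{LASD}F_A$ whenever the sample from $A$ dominates the sample from $B$. Its size is of exact order $m^{-1/2}$, and it needs no resampling or tuning parameters. A rejection excludes the reverse ranking, including equality of the policies. It does not establish that $A$ dominates $B$, since the two may be unranked.

## 5 Numerical illustration

Table 1 evaluates Theorem 3.1 in small samples. The counts for $m\le4$ were also checked by step-by-step enumeration of the walks.

**Table 1.** Probability that sample $A$ dominates sample $B$ for identical symmetric policies.

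| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| FOSD | 0.500 | 0.333 | 0.250 | 0.200 | 0.167 |
| LASD, exact | 0.500 | 0.354 | 0.281 | 0.236 | 0.206 |
| LASD, leading term | 0.571 | 0.360 | 0.275 | 0.227 | 0.195 |

The gap widens in larger samples. Take $m=2500$, roughly the size of each arm in the Jobs First experiment that FGKPR analyze. With continuous data, a chance FOSD ranking in a given direction has probability $0.0004$. The leading terms for LASD are $0.0031$ under symmetry and $0.015$ in Theorem 4.1(2) with $\alpha=1/10$. The bound in Theorem 4.1(1) is below $0.042$.

## 6 Conclusion

The probability of a chance FOSD ranking depends only on the sample sizes. Under LASD it has an exact, distribution-free form for symmetric distributions and equal sample sizes. More generally, its rate of decay depends on the balance between extreme gains and extreme losses, and in the worst case it is of order $m^{-1/2}$.

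Two questions remain. Theorem 3.2 determines the exponent but not the lower-order factor. Theorem 4.1 places the asymptotic worst-case constant between $0.75$ and $2.08$ without identifying it.

## Appendix: Proof of results

### A.1 Results in Section 2

**Proof of Proposition 2.2.** Almost surely the absolute values are distinct and nonzero. For $x\ge0$, $m\mathbb D(-x)$ is the number of $B$-losses minus the number of $A$-losses of size at least $x$. Likewise, $m\mathbb D(x)$ is the number of $A$-gains minus the number of $B$-gains larger than $x$. As $x$ decreases to zero, the pair $(m\mathbb D(-x),m\mathbb D(x))$ therefore runs through exactly the points $(a_j,b_j)$, so (1) becomes (2). Also, $a_j-b_j$ is the number of $B$-observations minus the number of $A$-observations among the first $j$, and it vanishes at $j=2m$.

If $F_A=F_B$, the $\binom{2m}m$ arrangements of the policy labels are equally likely. Under symmetry, the $2m$ signs are independent fair coins, independent of the absolute values. Labels and signs together correspond one-to-one to walks with $a_{2m}=b_{2m}$. ∎

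### A.2 Results in Section 3.1

The proof cuts the wedge along a line, a device used for the three-quarter plane by Bousquet-Mélou (2016b) and Raschel and Trotignon (2019). It then applies Tutte's method of invariants, as adapted to walks by Bernardi, Bousquet-Mélou and Raschel (2021). Fixing the constants through double roots of a cubic follows Bousquet-Mélou (2016a). The parameter $\nu$ below is a fractional linear function of van Hoeij's parameter in the appendix to Bostan and Kauers (2010).

**Proof of Theorem 3.1.** By Proposition 2.2, it suffices to study the number $N_m$ of walks of length $2m$ that satisfy (2) and end on the line $a=b$. Fix a small $t>0$, put $z=16t^2$, and let $N=\sum_mN_mt^{2m}$.

*Step 1: functional equations.* Put $u=a+b+1$ and $w=a-b+1$. The walk starts at $(1,1)$, has steps $(\pm1,\pm1)$, and must satisfy $u\ge1$ and $u+w\ge2$. Always $u\equiv w\pmod 2$, and the endpoint condition is $w=1$.

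Let $Q(u,w)$ be the sum of $t^{\text{length}}$ over confined walks ending at $(u,w)$. It is zero outside the wedge, and inside it satisfies
$$Q(u,w)=\mathbf 1\{u=w=1\}+t\sum Q(u\pm1,w\pm1), \tag{4}$$
where the sum has four terms. Write $s(x)=x+1/x$ and $q=tQ(1,1)$, and define
$$f(x)=\sum_uQ(u,0)x^u,\qquad f_+(x)=t\,s(x)\sum_uQ(u,1)x^u-q,$$
$$f_-(x)=t\,s(x)\sum_uQ(u,-1)x^u,\qquad e(x)=t\,s(x)\sum_wQ(1,w)x^w-q.$$
All four series are even and vanish at $x=0$. There are at most $4^j$ walks of length $j$, and their coordinates are at most $j+1$. Hence for $t<1/8$ the series are holomorphic on $|x|<2$, and they are $O(t)$ uniformly on $|x|\le1$.

Summing (4) over the row $w=0$ gives $f=f_++f_-$. Summing it over $u,w\ge1$ gives, for $0<|x|,|y|\le1$,
$$[1-ts(x)s(y)]\sum_{u,w\ge1}Q(u,w)x^uy^w=xy+ts(x)yf(x)-f_+(x)-e(y)-q. \tag{5}$$

For the rest of the wedge, put $\tilde Q(u,w)=Q(u,-w)-Q(w,-u)$ for $u,w\ge0$. This array satisfies (4) without the indicator at every $u,w\ge1$. For $u\ge w+2$ that is the recursion for $Q$, and the other cases follow by antisymmetry. Therefore
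$$[1-ts(x)s(y)]\sum_{u,w\ge1}\tilde Q(u,w)x^uy^w=[ts(x)yf(x)-f_-(x)]-[ts(y)xf(y)-f_-(y)]. \tag{6}$$

*Step 2: cancelling the kernel.* Regard the four even series as functions of $\xi=(1-x^2)/(1+x^2)$. The disc $|x^2|\le1$ corresponds to the half-plane $\operatorname{Re}\xi\ge0$ together with $\infty$. Let $\eta$ correspond to $y$ in the same way. Call a pair $(\xi,\eta)\in\mathbb C^2$ *admissible* if both real parts are nonnegative and
$$(1-\xi^2)(1-\eta^2)=z.$$
We have $s(x)^2=4/(1-\xi^2)$, so for an admissible pair the sign of $x$ can be chosen to make $ts(x)s(y)=1$. With this choice,
$$ts(x)y=\frac{1-\eta}2,\qquad ts(y)x=\frac{1-\xi}2,\qquad xy=\frac{(1-\xi)(1-\eta)}{4t}.$$
Define
$$R(\xi)=-\frac{1+\xi}2-t(f_+-f_-)-2tq,\qquad S(\xi)=\frac{1+\xi}2-tf,\qquad\psi(\xi)=\xi-1+2te.$$
The left sides of (5) and (6) vanish, and the equations become
$$\psi(\eta)=R(\xi)+\eta S(\xi),\qquad R(\xi)-\eta S(\xi)=R(\eta)-\xi S(\eta). \tag{7}$$
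Note that $\psi(1)=0$, $S(1)=1$, and $\psi(\xi)=\xi-1+O(z)$ uniformly on the half-plane. Since $\xi=0$ corresponds to $x=1$,
$$R(0)+S(0)=-4t^2\sum_uQ(u,1)=-zN/4. \tag{8}$$

*Step 3: an invariant cubic.* Let $\omega(\xi)=1-z/(1-\xi^2)$, which equals $\eta^2$ on admissible pairs. Define a polynomial in $T$ by
$$\Pi_\xi(T)=(T-\psi(\xi))\big[(T-R(\xi))^2-\omega(\xi)S(\xi)^2\big]+(\xi^2+\omega(\xi))T.$$
For an admissible pair, let $\chi$ be the common value in the second equation of (7). Then
$$\Pi_\xi(T)=(T-\psi(\xi))(T-\psi(\eta))(T-\chi)+(\xi^2+\eta^2)T=\Pi_\eta(T). \tag{9}$$

I claim that $\Pi_\xi$ does not depend on $\xi$. Its coefficients are meromorphic functions of $x^2$ on $|x^2|<4$, with poles possible only at $\xi=1$ and $\xi=\infty$. At $\xi=1$, the simple pole of $\omega$ is multiplied by $T-(T-\psi)S^2$, which vanishes there. As $\xi\to+\infty$, its admissible partner $\eta=\sqrt{\omega(\xi)}$ tends to $1$, so (9) excludes a pole at $\infty$.

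The coefficients are thus holomorphic near the closed disc $|x^2|\le1$. On its boundary, $\xi$ is imaginary or infinite, and $\eta=\sqrt{\omega(\xi)}\in[\sqrt{1-z},1]$ is an interior point. By (9), each coefficient attains its maximum modulus in the interior, so it is constant. This proves the claim.

*Step 4: the constants.* Put $T_0=\psi(0)$ and $T_*=\psi(\sqrt{1-z})$. Applying (7) to $(0,\sqrt{1-z})$ and to $(\sqrt{1-z},0)$ gives
$$R(0)+\sqrt{1-z}\,S(0)=T_*,\qquad R(0)-\sqrt{1-z}\,S(0)=R(\sqrt{1-z})=T_0. \tag{10}$$
Hence
$$\Pi(T)=T\,K(T)+(1-z)T,\qquad\text{where}\quad K(T)=\frac{(T-T_*)(T-T_0)^2}{T}.$$
The two pairs $\xi=\eta=\sqrt{1\pm\sqrt z}$ are also admissible. Let $T_\pm$ be the corresponding values of $\psi$. By (9),
$$K(T_\pm)=(1\pm\sqrt z)^2,\qquad K'(T_\pm)=0.$$

Now $T_0=-1+O(z)$, $T_*=O(z)$ and $T_\pm=\pm\sqrt z/2+O(z)$. For small $z$, the numbers $0,T_0,T_+,T_-$ are therefore distinct, and we may write
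$$T_0=-\rho,\qquad T_*=-\rho(1-\nu^2),\qquad T_\pm=\rho\tau_\pm,$$
with $\rho$ and $\nu$ close to $1$. Since $K'(T)=(T-T_0)(2T^2-T_*T-T_0T_*)/T^2$, the numbers $\tau_\pm$ are the two roots of $2\tau^2=(1-\nu^2)(1-\tau)$. Thus
$$\tau_++\tau_-=\tau_+\tau_-=-\frac{1-\nu^2}2,\qquad(1\pm\sqrt z)^2=\rho^2\frac{(1+\tau_\pm)^3}{1-\tau_\pm}.$$
In particular $(1+\tau_+)(1+\tau_-)=\nu^2$ and $(1-\tau_+)(1-\tau_-)=1$. Multiplying and adding the equations for the two signs gives
$$1-z=\rho^2\nu^3,\qquad 1+z=\rho^2(27-18\nu^2-\nu^4)/8.$$
Solving,
$$\rho=\frac4{\sqrt{(1+\nu)(3-\nu)^3}},\qquad z=\frac{(1-\nu)(3+\nu)^3}{(1+\nu)(3-\nu)^3}. \tag{11}$$
Equations (8) and (10) now yield
$$N=\frac2z\left[\rho(2-\nu^2)-\frac{\rho\nu^2}{\sqrt{1-z}}\right]=\frac2z\Big[\rho(2-\nu^2)-\sqrt\nu\Big]. \tag{12}$$
So $N$ is algebraic. The map $\nu\mapsto z$ in (11) decreases from $1$ to $0$ on $[0,1]$, with nonzero derivative on $(0,1]$. Hence $\nu$ is an analytic function of $z\in[0,1)$, and (12) extends to all $z\in(0,1)$.

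*Step 5: hypergeometric form.* Put $h_1=\rho(3-\nu^2)/2$ and $h_2=\rho(3+\nu^2)/4$. From (11),
$$\vartheta:=z\frac d{dz}=-\frac{(1-\nu^2)(9-\nu^2)}{16\nu^2}\frac d{d\nu},\qquad\frac{d\log\rho}{d\nu}=\frac{2\nu}{(1+\nu)(3-\nu)}.$$
This gives $\vartheta h_1=\rho(1-\nu)(3+\nu)/8$ and $\vartheta h_2=-\rho(1-\nu)(3+\nu)^2/(16\nu)$. Differentiating again,
$$\vartheta(\vartheta-\tfrac13)h_1=\frac{\rho(1-\nu)(3+\nu)^3}{192\nu^2}=z(\vartheta-\tfrac12)(\vartheta-\tfrac16)h_1,$$
$$\vartheta(\vartheta-\tfrac23)h_2=\frac{\rho(1-\nu)(3+\nu)^3(5\nu^2-9)}{768\nu^4}=z(\vartheta-\tfrac12)(\vartheta+\tfrac16)h_2.$$
These are the hypergeometric equations of $H_1$ and $H_2$. Each $h_i$ is analytic at $z=0$ with value $1$, so $h_i=H_i$. Since $\rho(2-\nu^2)=(5h_1-2h_2)/3$ and $-\rho\nu^2=h_1-2h_2$, equation (12) is (3).

*Step 6: asymptotics.* By (3), $N$ is analytic on $\mathbb C\setminus[1,\infty)$. By (11), near $z=1$ the parameter $\nu$ is a convergent power series in $(1-z)^{1/3}$, with
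$$\nu=\big(\tfrac{27}{16}(1-z)\big)^{1/3}\big(1+O(|1-z|^{2/3})\big),\qquad\rho=4/\sqrt{27}+O(\nu^2).$$
Hence, in the slit plane near $1$,
$$N=16/\sqrt{27}-2^{1/3}\sqrt3\,(1-z)^{1/6}+O(|1-z|^{2/3}).$$
The transfer theorem of Flajolet and Odlyzko (1990) says that a function analytic on this slit plane and $O(|1-z|^{\kappa})$ near $1$ has coefficients $O(m^{-\kappa-1})$. Therefore
$$\frac{N_m}{16^m}=\frac{2^{1/3}\sqrt3}{6\,\Gamma(5/6)}\,m^{-7/6}+O(m^{-5/3}).$$
Part 2 follows from $4^m/\binom{2m}m=\sqrt{\pi m}\,(1+O(1/m))$ and $\Gamma(5/6)=2^{4/3}\pi^{3/2}/(\sqrt3\,\Gamma(1/3)^2)$. ∎

### A.3 Results in Section 3.2

Three published results are used. Below, $C$ denotes a positive constant that may change from line to line.

**(W)** If planar Brownian motion starts in the interior of a wedge of angle $\theta$, the probability that it stays in the wedge until time $T$ is asymptotic to a positive multiple of $T^{-\pi/(2\theta)}$ (Spitzer, 1958; Bañuelos and Smits, 1997).

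**(S)** Let $Y$ and $Y'$ be centered Gaussian vectors with equal variances and $\operatorname{Cov}(Y_i,Y_j)\ge\operatorname{Cov}(Y'_i,Y'_j)$ for all $i,j$. Then $P\{\min_i Y_i\ge-\epsilon\}\ge P\{\min_i Y_i'\ge-\epsilon\}$ (Slepian, 1962). This extends to continuous processes by taking limits.

**(KMT)** The empirical distribution function $\mathbb U$ of $j$ independent uniform variables can be coupled with a Brownian bridge $\beta$ so that, for all $y\ge0$,
$$P\Big\{\sup_s\big|j(\mathbb U(s)-s)-\sqrt j\,\beta(s)\big|>C\log j+y\Big\}\le Ce^{-y/C},$$
where $C$ is universal (Komlós, Major and Tusnády, 1975).

**Lemma A.1.** *Let $W_1,W_2$ be independent standard Brownian motions. Let $l,h$ be continuous non-decreasing functions on $[0,1]$ that vanish at $0$. Fix $c\in(0,\infty)$ and let $0<\epsilon\le1$.*

1. *If $h\le cl$ and $l\le1$, then, with $C$ depending only on $c$ and $\lambda$,*
$$P\{W_1(l)\ge-\epsilon\text{ and }\lambda W_1(l)+W_2(h)\ge-\epsilon\text{ on }[0,1]\}\ge C^{-1}\epsilon^{2\gamma(c,\lambda)}.$$
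2. *If $h\ge cl$, $h(1)>0$ and $T>0$, then, with $C$ independent of $\epsilon$,*
$$P\{W_1\ge-\epsilon\text{ on }[0,T],\ \ \lambda W_1(l)+W_2(h)\ge-\epsilon\text{ on }[0,1]\}\le C\epsilon^{2\gamma(c,\lambda)}.$$

**Proof.** Both $l$ and $h$ are constant on any interval where $v=\lambda^2l+h$ is constant, so we may regard them as continuous functions of $v\in[0,\bar v]$. Then $Y(v)=\lambda W_1(l(v))+W_2(h(v))$ is a standard Brownian motion, and
$$\operatorname{Cov}(W_1(s),Y(v))=\lambda\min\{s,l(v)\}.$$
Thus the path $(l,h)$ affects the law of $(W_1,Y)$ only through these covariances, which increase with $l(\cdot)$.

Compare with the linear path $l(v)=v/(\lambda^2+c)$, for which $h=cl$. In Part 1 the function $l(v)$ lies above this line, and in Part 2 below it. By (S), it suffices to prove both bounds for the linear path.

For that path, the constraints keep the planar Brownian motion $(W_1(s),W_2(cs)/\sqrt c)$ in the wedge
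$$\{y:\ y_1\ge-\epsilon,\ \lambda y_1+\sqrt c\,y_2\ge-\epsilon\},$$
whose angle is $\pi-\arctan(\sqrt c/\lambda)$. Survival until time $1$ is sufficient in Part 1. Survival until time $\min\{T,\bar v/(\lambda^2+c)\}$ is necessary in Part 2. Brownian scaling and (W) finish the proof. ∎

For a bounded function $d$ on $[0,1]$, define
$$\Lambda(d)=\inf_{x\ge0}\min\{d(\ell(x)),\ \lambda d(\ell(x))+d(1-g(x))\}.$$
This functional is positively homogeneous and Lipschitz in the supremum norm. For $0\le u<1/2$, let $\sigma_u(s)$ be $(s-u)/(1-2u)$ truncated to $[0,1]$. Then $|\sigma_u(s)-s|\le u$ and $\sigma_u(1-s)=1-\sigma_u(s)$, and $\sigma_u(s)\le s$ for $s\le1/2$.

**Lemma A.2.** *Let $F$ and $\gamma$ be as in Theorem 3.2, and let $\beta$ be a standard Brownian bridge. Fix $\delta,M>0$. For all sufficiently small $\epsilon$:*

1. *$P\{\Lambda(\beta)\ge-\epsilon\}\le\epsilon^{2\gamma-\delta}$.*
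2. *$P\{\Lambda(\beta\circ\sigma_u)\ge-\epsilon\}\ge\epsilon^{2\gamma+\delta}$ for every $u\in[0,M\epsilon^2]$.*

**Proof.** For $0<\zeta<1/2$, the law $P_\beta$ of $(\beta(s),\beta(1-s))_{s\le\zeta}$ has density
$$Z=(1-2\zeta)^{-1/2}\exp\Big\{-\frac{(W_1(\zeta)-W_2(\zeta))^2}{2(1-2\zeta)}\Big\}$$
with respect to the law $P_W$ of $(W_1(s),W_2(s))_{s\le\zeta}$. This density is bounded. Moreover, given $\kappa>1$, the variable $Z^{-1/(\kappa-1)}$ is $P_W$-integrable when $\zeta$ is small. For such $\zeta$, Hölder's inequality gives
$$P_\beta(E)\ge C^{-1}P_W(E)^\kappa\quad\text{for every event }E. \tag{13}$$

*Part 1.* Take $\zeta=1/4$ and $T=\min\{F(0),1/4\}$. The event requires $\beta\ge-\epsilon$ on $[0,T]$. This has probability at most $C\epsilon$, which settles the case $r=0$.

If $r>0$, take $c\in(0,r)$. Choose $x_0<x^*$ such that $g\ge c\ell$ on $[x_0,\infty)$ and $\ell(x_0)+g(x_0)\le1/4$. Then $g(x_0)>0$. Apply Lemma A.1(2) to the path $(\ell(x),g(x))$, with $x$ decreasing from $x^*$ to $x_0$. Since $Z$ is bounded, the probability is at most $C\epsilon^{2\gamma(c,\lambda)}$. Now let $c$ approach $r$.

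*Part 2.* If $r=\infty$, then $\gamma=1$. It suffices that $\beta\ge-\epsilon/(1+\lambda)$ everywhere, which has probability $1-\exp\{-2\epsilon^2/(1+\lambda)^2\}$.

If $r<\infty$, take $c>r$ and $\kappa>1$, and choose $\zeta$ so that (13) holds. Choose $x_0<x^*$ such that $g\le c\ell$ on $[x_0,\infty)$ and $\ell(x_0)+g(x_0)\le\zeta$. Then $\ell(x_0)>0$. Write $\ell_u=\sigma_u\circ\ell$ and $g_u=\sigma_u\circ g$. The constraints are
$$\beta(\ell_u(x))\ge-\epsilon,\qquad\lambda\beta(\ell_u(x))+\beta(1-g_u(x))\ge-\epsilon.$$
Let $E_1$ be the event that they hold for $x\ge x_0$, and $E_2$ the event that they hold for $0\le x\le x_0$. All the constrained variables have nonnegative covariances. Comparing with independent copies of the two groups in (S) gives $P(E_1\cap E_2)\ge P(E_1)P(E_2)$.

For small $u$ and $x\le x_0$, the point $\ell_u(x)$ lies in $I=[\ell(x_0)/2,(1+F(0))/2]\subset(0,1)$. Thus $E_2$ contains the event that $\beta\ge1$ on $I$ and $\beta\ge-\lambda$ on $[0,1]$. Its probability is positive and does not depend on $u$ or $\epsilon$.

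For $x\ge x_0$ we have $\ell_u,g_u\le\zeta$ and $g_u\le g\le c\ell\le c\ell_u+cu$. Put $h=(g_u-cu)^+$, so that $h\le c\ell_u$. Then
$$W_2(g_u)=W_2(\min\{g_u,cu\})+\tilde W_2(h),\qquad\text{where }\tilde W_2(s)=W_2(cu+s)-W_2(cu).$$
The event that $W_2\ge-\epsilon/2$ on $[0,cu]$ is independent of $(W_1,\tilde W_2)$. Its probability is bounded away from zero because $u\le M\epsilon^2$. Lemma A.1(1), applied with $\epsilon/2$, and (13) therefore give $P(E_1)\ge C^{-1}\epsilon^{2\kappa\gamma(c,\lambda)}$. Take $c$ close to $r$ and $\kappa$ close to $1$. ∎

**Proof of Theorem 3.2.** Transform the observations by $F$. Let $\mathbb U_A,\mathbb U_B$ be the empirical distribution functions of the resulting uniform samples, and put $\Delta=\mathbb U_B-\mathbb U_A$. Almost surely $V_n=-\sqrt n\,\Lambda(\Delta)$, and sample dominance is the event $\Lambda(\Delta)\ge0$. By Donsker's theorem, $V$ is distributed as a positive multiple of $-\Lambda(\beta)$. Part 2 follows from Lemma A.2 with $u=0$.

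*Upper bound in Part 1.* Apply (KMT) to each sample. Outside an event of probability $n^{-2}$,
$$\Delta=(n_A^{-1}+n_B^{-1})^{1/2}\beta+O(n^{-1}\log n)$$
uniformly on $[0,1]$. By Lemma A.2(1),
$$P\{\Lambda(\Delta)\ge0\}\le P\{\Lambda(\beta)\ge-Cn^{-1/2}\log n\}+n^{-2}\le n^{-\gamma+o(1)}.$$

*Lower bound in Part 1.* We use the extreme observations to build a margin larger than the coupling error. Let $k=\lceil\log^2n\rceil$ and $u=k^2/n$. Let $\mathcal E$ be the event that:

- sample $B$ has $\lceil n_Bu\rceil+k$ points in $[0,u]$ and $\lfloor n_Bu\rfloor$ points in $(1-u,1]$;
- sample $A$ has $\lfloor n_Au\rfloor$ points in $[0,u]$ and $\lceil n_Au\rceil+k$ points in $(1-u,1]$.

Given the preceding counts, each count is binomial with variance of order $k^2$, and its prescribed value is within $O(k)$ of its mean. Stirling's formula gives $P(\mathcal E)\ge C^{-1}k^{-4}$. On $\mathcal E$, both $\Delta(u)$ and $\Delta(1-u)$ are at least $k/n$.

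Condition on $\mathcal E$. The configurations in the two outer intervals and in the middle interval are then independent. The $O(k^2)$ jumps of $\Delta$ on $[0,u]$ occur in uniformly random order and have a nonnegative sum. Every sequence with a nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Thus $\Delta\ge0$ on $[0,u]$ with conditional probability at least $C^{-1}k^{-2}$. Reading downward from $1$ gives the same bound on $[1-u,1]$.

Let $\mathbb U'_A,\mathbb U'_B$ be the empirical distribution functions of the middle observations after applying $\sigma_u$. These come from independent uniform samples, of sizes $n_A'\sim n_A$ and $n_B'\sim n_B$. For $s\in[u,1-u]$ and $\sigma=\sigma_u(s)$,
$$\Delta(s)=(1-\sigma)\Delta(u)+\sigma\Delta(1-u)+\frac{n_B'}{n_B}(\mathbb U_B'(\sigma)-\sigma)-\frac{n_A'}{n_A}(\mathbb U_A'(\sigma)-\sigma).$$
Put $c_n=(n_A'/n_A^2+n_B'/n_B^2)^{1/2}$ and $\epsilon_n=k/(2nc_n)$, so that $\epsilon_n^2$ is of the same order as $u$. Since $k/\log n\to\infty$, (KMT) supplies a bridge $\beta$, independent of the outer configurations, such that for large $n$
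$$\Delta(s)\ge c_n\big[\beta(\sigma_u(s))+\epsilon_n\big]\quad\text{on }[u,1-u], \tag{14}$$
except with conditional probability $n^{-2}$.

Suppose that (14) holds, that $\Delta\ge0$ on the outer intervals, and that $\Lambda(\beta\circ\sigma_u)\ge-\epsilon_n$. Then $\Delta(\ell(x))\ge0$ for all $x$. Also $\Delta\ge c_n\,\beta\circ\sigma_u$ everywhere, because $\beta\circ\sigma_u$ vanishes on the outer intervals. If $1-g(x)$ lies in an outer interval, both terms of $\lambda\Delta(\ell(x))+\Delta(1-g(x))$ are nonnegative. Otherwise (14) shows that their sum is at least $c_n[\Lambda(\beta\circ\sigma_u)+\epsilon_n]\ge0$. Hence $\Lambda(\Delta)\ge0$.

Combining these estimates with Lemma A.2(2),
$$P\{\Lambda(\Delta)\ge0\}\ge C^{-1}k^{-8}\big[P\{\Lambda(\beta\circ\sigma_u)\ge-\epsilon_n\}-n^{-2}\big]\ge n^{-\gamma+o(1)}.\qquad∎$$

### A.4 Results in Section 4

**Proof of Theorem 4.1.** *Part 1.* We first need a standard comparison: for $0<q<1$, each Binomial$(m,q)$ probability is at most $(1-q)^{-1}$ times the corresponding Poisson$(mq)$ probability. At $j\le m$, the logarithm of their ratio is
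$$mq+m\log(1-q)+\sum_{i=0}^{j-1}\log\frac{1-i/m}{1-q}.$$
The sum is at most
$$-\log(1-q)+m\int_0^q\log\frac{1-y}{1-q}\,dy=-(m+1)\log(1-q)-mq,$$
which proves the comparison. It is trivial for $q=0$.

By continuity, we can choose $x_0>0$ so that the probabilities $q_k=P\{|X_k|>x_0\}$ satisfy $q_A+q_B=1/3$. Define
$$M_+(x)=\#\{X_{Ai}>x\}+\#\{X_{Bi}<-x\},\qquad M_-(x)=\#\{X_{Bi}>x\}+\#\{X_{Ai}<-x\}.$$
By Proposition 2.2, sample dominance implies the event $E$ that $M_+(x)\ge M_-(x)$ for all $x\ge x_0$. This event depends only on the observations larger than $x_0$ in absolute value. Replace their binomial numbers by independent Poisson numbers with the same means, and call the resulting law $P'$. Then
$$P(E)\le\frac{P'(E)}{(1-q_A)(1-q_B)}\le\frac32P'(E).$$

Under $P'$, we may write $M_\pm(x)=\mathcal N_\pm(\mu_\pm(x))$ for $x\ge x_0$. Here $\mathcal N_\pm$ are independent unit-rate Poisson processes, and
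$$\mu_+(x)=m[1-F_A(x)+F_B(-x)],\qquad\mu_-(x)=m[1-F_B(x)+F_A(-x)].$$
The hypothesis $F_B\succeq_{LASD}F_A$ gives $\mu_+\le\mu_-$. Let $\bar\mu=(\mu_++\mu_-)/2$. On $E$,
$$\mathcal N_+(\bar\mu)\ge\mathcal N_+(\mu_+)\ge\mathcal N_-(\mu_-)\ge\mathcal N_-(\bar\mu).$$
As $\bar\mu$ is continuous and $\bar\mu(x_0)=m/6$, the symmetric walk $Y=\mathcal N_+-\mathcal N_-$ is nonnegative up to time $T=m/6$. By reflection, this has probability $P'\{Y(T)\in\{0,1\}\}$, which by Fourier inversion equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\theta)\,e^{-4T\sin^2(\theta/2)}d\theta\le\frac2\pi\int_{-1}^1e^{-4Ty^2}dy\le\frac1{\sqrt{\pi T}}.$$
The first inequality uses $1+\cos\theta\le2\cos(\theta/2)$ and the substitution $y=\sin(\theta/2)$. Therefore $P(E)\le\frac32\sqrt{6/(\pi m)}=\sqrt{27/(2\pi m)}$.

*Part 2.* Put $n=2m$ and let $L$ be the number of losses in the pooled sample. Every loss exceeds every gain in magnitude, so the walk takes $L$ horizontal steps and then $n-L$ vertical ones. Dominance requires the horizontal part to stay nonnegative and end at some $h\ge0$. The vertical part must then go from $0$ to $h$ without visiting $-h-1$. If $S_j$ is a simple symmetric walk, the reflection principle gives
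$$P\{\mathbb F_A\succeq_{LASD}\mathbb F_B\mid L\}=\sum_{h\ge0}\frac{2(h+1)}{L+h+2}\,P\{S_L=h\}\,\frac{P\{S_{n-L}=h\}-P\{S_{n-L}=3h+2\}}{P\{S_n=0\}}.$$

The event $|L/n-\alpha|>n^{-1/4}$ has probability $o(n^{-1/2})$. Outside it, put $h=y\sqrt n$ and apply the local central limit theorem, noting that only $h\equiv L\pmod2$ contributes. The bound $P\{S_L=h\}\le CL^{-1/2}e^{-h^2/(4L)}$ and the boundedness of the last fraction justify dominated convergence. With $\varphi_\alpha$ the centered normal density of variance $\alpha$, the sum is asymptotic, uniformly over such $L$, to
$$\sqrt{\frac{2\pi}n}\int_0^\infty\frac{2y}\alpha\,\varphi_\alpha(y)\big[\varphi_{1-\alpha}(y)-\varphi_{1-\alpha}(3y)\big]dy=\frac{8\sqrt{\alpha(1-\alpha)}}{1+8\alpha}\cdot\frac1{\sqrt{\pi m}}.$$
Finally, $1+8\alpha=(1-\alpha)+9\alpha\ge6\sqrt{\alpha(1-\alpha)}$, with equality exactly when $\alpha=1/10$. ∎
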